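# Minimax Estimation of Besov Densities under Wasserstein Distance by Multiscale Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a density in the Wasserstein distance $W_p$ is a basic task in generative modeling. Over a Besov ball $B^s_{r,q}$, its difficulty is understood mainly when the density is bounded away from zero and $r\ge p$. This excludes densities with empty regions, and many with edges or tall peaks. We analyze a minimum distance estimator by expanding the dual transport potential across scales. For densities that may vanish, we determine the minimax rate up to logarithmic factors for every dimension, $s>0$, $r,q\in[1,\infty]$ and $p\in(1,\infty)$. The rate does not depend on $r$. For densities bounded away from zero, the rate does depend on $r$, and the known lower bound can be polynomially loose. We find two further exponents. They complete the answer for densities that are also bounded above. Without an upper bound on the density, our bounds match when $s<1$, when the dimension is large, or when $p$ is large.

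## 1. Introduction

The Wasserstein distance charges an estimator for how much mass it misplaces and for how far. It is a standard loss for generative models, and Besov balls $B^s_{r,q}$ are a standard model for their targets [1, 2]. A Besov density has roughly $s$ derivatives in $L^r$. Small $r$ allows the irregularity to concentrate on a small set. For example, densities of bounded variation lie in $B^1_{1,\infty}$, although they can be discontinuous and unbounded.

**Existing solutions.** For $p=1$ the loss is a norm, and wavelet methods apply directly [3, 4]. Niles-Weed and Berthet [1] studied $p>1$. They proved lower bounds over all Besov balls, both with and without a *floor* $f\ge m>0$. Their upper bounds cover two cases: a floor with $r\ge p$, and no floor with Hölder smoothness $s<1$ and $p\ge2$. To our knowledge, the rate has remained unknown for general Besov balls without a floor, and for $r<\min\{p,d/s\}$ with a floor.

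**Our proposal.** We select a density that agrees with the sample on all sets described by a few polynomial inequalities. To analyze it, we show that a dual transport potential can be replaced by one whose gradient is controlled by a Lipschitz length scale. This requires no bound on either density. We then expand the potential, or the estimation error, level by level. Without a floor, the expansion uses cells that follow the level sets of the density. With a floor, each wavelet term is charged the cheapest of several transport costs.

Our contributions are the following.

- Without a floor, the minimax risk is $n^{-\gamma_0/p}$ up to logarithmic factors, for all parameters, where
$$\gamma_0=\min\Big\{\frac12,\ \frac{s+p}{s+d},\ \frac{p(s+1)}{2s+d}\Big\}.$$
- With a floor and $sr<d$, we prove lower bounds with the further exponents $(p+sr)/d$ and $(p+d)/(d+d/r-s)$. The second is caused by tall peaks, and can make the risk polynomially larger than $n^{-1/d}$.
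- We match the resulting lower bound for all two-sided bounded classes, and in three ranges of the class with only a floor. Outside these ranges an explicit gap may remain.

**Roadmap.** Sections 2 and 3 give the background and the problem. Section 4 defines the estimator, and Section 5 proves the rates. Section 6 compares exponents, Section 7 reviews related work, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Besov Classes and Wavelets

Let $\Omega=[0,1]^d$, $s>0$ and $k=\lfloor s\rfloor$. Let $\mathcal D_j$ be the dyadic cubes of side $h=h_j=2^{-j}$. Denote by $\Pi_j$ the orthogonal projection onto functions that are polynomials of total degree at most $k$ on each cube of $\mathcal D_j$. The differences $\Pi_{j+1}-\Pi_j$ give the Haar expansion when $k=0$, and its higher-order version otherwise [5].

The Besov norm is $\|f\|_r+\|(2^{js}\omega_{k+1}(f,2^{-j})_r)_{j\ge0}\|_{\ell^q}$, where $\omega_{k+1}$ is the modulus of smoothness of order $k+1$. We use two standard facts [6]:
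$$\|f-\Pi_jf\|_r\lesssim h^s\|f\|_{B^s_{r,q}},\qquad \|\Pi_jf\|_{L^\infty(Q)}\lesssim h^{-d}\int_Q|f|\quad(Q\in\mathcal D_j).\tag{1}$$

Constants in $\lesssim$ and $O(\cdot)$ may depend on $p$ and on the parameters of the class. The symbol $\lessapprox$ also hides a power of $\log n$. We write $f(A)=\int_Af$ and $p'=p/(p-1)$.

### 2.2 Semialgebraic Sets

A set has *complexity at most $N$* if it is described by a Boolean formula with at most $N$ atoms $P(x)>0$, each polynomial having degree at most $N$. We need the following consequence of the $L$-regular cell decomposition of Kurdyka [7], in the version for families due to Kurdyka and Parusiński [8].

**Fact 1.** *Up to a null set, a bounded subset of $\mathbb R^d$ of complexity $O(1)$ is a disjoint union of $O(1)$ sets of complexity $O(1)$. After an orthogonal change of coordinates, each has the form*
$$\{(x',x_d):x'\in U,\ \beta_-(x')<x_d<\beta_+(x')\}.$$
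*Here $U$ is open, and $\beta_-<\beta_+$ are semialgebraic $C^1$ functions with gradients $O(1)$. The constants depend only on $d$ and the initial complexity.*

## 3. Problem Formulation and Existing Solutions

### 3.1 Problem Formulation

Fix $p\in(1,\infty)$, $r,q\in[1,\infty]$, $0\le m<1<M\le\infty$, and a sufficiently large constant $L$. Let $\mathcal F(m,M)$ contain the probability densities on $\Omega$ with $\|f\|_{B^s_{r,q}}\le L$ and $m\le f\le M$. Given $n$ independent samples from $f$, the minimax risk is
$$R_n(m,M)=\inf_{\hat\mu}\sup_{f\in\mathcal F(m,M)}\mathbb E\,W_p(\hat\mu,f).$$
Here $W_p^p$ is the least value of $\mathbb E|X-Y|^p$ over all couplings.

Put $\nu=s-d/r$, and define
$$\gamma_{\rm dense}=\frac{p(s+1)}{2s+d},\qquad
\gamma_{\rm sparse}=\begin{cases}\dfrac{p+sr}{d},&\nu\le0,\\[2mm] \dfrac{p+d+p\nu}{d+2\nu},&\nu>0,\end{cases}\qquad
\gamma_{\rm spike}=\frac{p+d}{d-\nu}\quad(\nu<0).$$
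Our results use $\gamma_0$ from Section 1, together with
$$\gamma_1=\min\{p/2,\gamma_{\rm dense},\gamma_{\rm sparse}\},\qquad \gamma_2=\min\{\gamma_1,\gamma_{\rm spike}\}.$$

### 3.2 Comparison with Negative Norms

For densities bounded above and below, $W_p$ lies between two Besov norms of smoothness $-1$ [1, Theorem 4]. For $m>0$, Theorem 3 of [1] gives $R_n(m,\infty)^p\gtrsim n^{-\min\{p/2,\gamma_{\rm dense}\}}$. Theorem 1 of [1] matches this up to a logarithmic factor when $r\ge p$.

**Drawbacks of norm comparison.** Without a floor, no reasonable norm controls $W_p$ [1, Theorem 9]. With a floor, the norm charges $a^p$ for a local error of height $a$. For large $a$, moving that mass directly costs only a multiple of $a$.

### 3.3 Dyadic Transport

Without a floor, Theorem 5 of [1] gives
$$R_n(0,\infty)^p\gtrsim n^{-\min\{1/2,\ (s+p)/(s+d)\}}\tag{2}$$
for every $r,q$. Their Theorem 6 nearly attains this with a histogram, for Hölder densities with $s<1$ and $p\ge2$.

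**Drawbacks of dyadic transport.** Histograms cannot exploit higher smoothness. Polynomial approximations can, but a polynomial may vanish on a surface that disconnects a cube. Transport inside that cube is then expensive.

## 4. Our Proposal

### 4.1 Intuition

Moving mass is cheap through a region of high density and expensive through an empty one. The estimator should therefore assign accurate mass to both sides of every low-density barrier. Locally, these barriers are approximated by level sets of polynomials. We check all such sets at once, so the estimator does not need to locate them.

### 4.2 The Estimator

Let $N=\lceil\log n\rceil^{d+1}$ and $\tau=N^{d+2}/n$. Let $\mathcal A$ be the sets of complexity at most $N$, and define
$$\Delta(\mu,\mu')=\sup_{A\in\mathcal A}\big|\sqrt{\mu(A)}-\sqrt{\mu'(A)}\big|.$$
Let $\mu_n$ be the empirical measure. Enumerate a countable $L^1$-dense subset of $\mathcal F(m,M)$. The estimate $g$ is its first member that minimizes $\Delta(\cdot,\mu_n)$ to within $\sqrt\tau$. From now on $n$ is large, and
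$$e=g-f,\qquad w=g+f,\qquad \sigma=\sigma(h)=\sqrt{\tau/h^d}.$$

**Lemma 1.** *With probability at least $1-\exp(-n\tau/8)$,*
$$|e(A)|\le 5\sqrt{\tau\,w(A)}\qquad\text{for all }A\in\mathcal A.\tag{3}$$

*Proof.* Sets $\{P>0\}$ of degree at most $N$ have VC dimension at most $(N+1)^d$, and there are $2^{O(N)}$ formula shapes. Hence the growth function $\mathsf S$ of $\mathcal A$ satisfies $\log\mathsf S(2n)\lesssim N^{d+1}\log n=o(n\tau)$.

By the relative deviation inequalities [9, Theorem 5.1], each of
$$\sup_A\frac{f(A)-\mu_n(A)}{\sqrt{f(A)}},\qquad \sup_A\frac{\mu_n(A)-f(A)}{\sqrt{\mu_n(A)}}$$
exceeds $\sqrt\tau$ with probability at most $4\mathsf S(2n)\exp(-n\tau/4)$. If neither does, then $\Delta(f,\mu_n)\le\sqrt\tau$. Since $\Delta$ is an $L^1$-continuous pseudometric, $\Delta(f,g)\le3\sqrt\tau$. This implies (3). ∎

### 4.3 The Dual Potential

Call $(u,\delta)$ *admissible* if $\delta:\Omega\to(0,\infty)$ is 1-Lipschitz, $u$ is Lipschitz, and $|\nabla u|\le\delta^{p-1}$ almost everywhere. Write $D=(\int\delta^pw)^{1/p}$.

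**Lemma 2.** *Let $X,Y\ge0$. If $\int ue\le XD^{p-1}+Y$ for every admissible pair, then $W_p^p(f,g)\lesssim X^p+Y$.*

Appendix A proves this for arbitrary densities. We often use the following consequence of the Lipschitz condition. On a cube $B$ of side $t$,
$$\sup_B\delta^{p-1}\lesssim\inf_B\delta^{p-1}+t^{p-1}.\tag{4}$$

### 4.4 Discussion

The estimator does not depend on $p$. The partitions constructed below are used only in its analysis. They may depend on both $f$ and $g$, because (3) is uniform. We make no claim of computational efficiency.

## 5. Theoretical Analysis

Sections 5.1–5.3 are deterministic. They assume $f,g\in\mathcal F(m,M)$ and (3). We repeatedly use that a power of $h$ is maximized at an endpoint of any interval. Put $h_*=\tau^{1/(2s+d)}$, the scale at which $\sigma=h^s$.

### 5.1 The Approximation Error

We first approximate $u$ by a function that is constant on few sets. A *chart of scale $h$* is the image of $(0,1)^d$ under a $C^1$ diffeomorphism $\Phi$ with
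$$\|\Phi'\|\lesssim h,\qquad \sup|\det\Phi'|\lesssim\inf|\det\Phi'|.$$

**Lemma 3.** *Let $S$ be a set of complexity $O(1)$ inside a cube of side $h$, and let $0<\epsilon\le1/2$. Then $S$ contains $O(\log^{d-1}(1/\epsilon))$ disjoint charts of scale $h$ and complexity $O(1)$ that cover it up to volume $O(\epsilon h^d)$.*

*For each chart $C$ there is a positive linear operator $T_C$, of norm $O(1)$ on every $L^t(C)$ with $1\le t\le\infty$, such that every admissible pair satisfies*
$$|u-u_C|\lesssim h\,T_C(\delta^{p-1})\quad\text{on }C,$$
*where $u_C$ is a weighted average of $u$ over $C$.*

The proof is in Appendix B.

**Lemma 4.** *For each $j\ge0$ there is a partition $\mathcal P_j$ that splits every cube of $\mathcal D_j$ into $O((j+1)^d)$ sets of complexity $O((j+1)^d)$, with the following property. For every admissible pair, some $u_j$ that is constant on these sets satisfies*
$$|u-u_j|\lesssim\xi+\xi',\qquad \|\xi\|_{L^{p'}(w)}\lesssim hD^{p-1},\qquad \|\xi'\|_{L^2(w)}\lesssim h^{p+s/2}.$$

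*Proof.* Let $P=\Pi_jw$. By (1), $\|w-P\|_1\lesssim h^s$ and $|P|\lesssim h^{-d}$. In each $Q\in\mathcal D_j$, only $O(j+1)$ of the sets
$$\{x\in Q:2^ih^s\le P(x)<2^{i+1}h^s\},\qquad i\ge0,$$
are nonempty. Apply Lemma 3 to each with $\epsilon=h^{s+d}/2$. The resulting charts and the remainders $R_Q$ form $\mathcal P_j$. A geometric sum gives $\int_{R_Q}P_+\lesssim h^{s+d}$, so $w(\bigcup_QR_Q)\lesssim h^s$.

Let $E$ consist of the remainders and of the chart points where $|w-P|>P/2$. At those chart points, $w+P\le5|w-P|$. Thus $w(E)\lesssim h^s$, and
$$\int_{E\cap Q\setminus R_Q}P\lesssim\|w-P\|_{L^1(Q)}\lesssim w(Q).\tag{5}$$

Set $u_j=u_C$ on each chart. On $R_Q$, let $u_j$ be any value of $u$ in $Q$. On $E$, (4) gives $|u-u_j|\lesssim h\delta^{p-1}+h^p$. These two terms, restricted to $E$, have the required norms.

For the points outside $E$, use (4) to write $\delta^{p-1}\lesssim G+G'$ on $Q$, where
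$$G=\delta^{p-1}\mathbf 1_{E^c}+(\inf_Q\delta)^{p-1}\mathbf 1_E,\qquad G'=h^{p-1}\mathbf 1_E.$$
By (5),
$$\sum_C\int_CG^{p'}P\lesssim D^p,\qquad \sum_C\int_C(G')^2P\lesssim h^{2(p-1)+s}.$$
On each chart $P$ varies by at most a factor of two, and $w\le3P/2$ outside $E$. Hence we may take $\xi=hT_CG$ and $\xi'=hT_CG'$ on $C\setminus E$. ∎

### 5.2 The Estimation Error without a Floor

Let $\rho=e/w\in[-1,1]$, with $\rho=0$ where $w=0$. Put $\alpha=s/(s+d)$.

**Lemma 5.** *For every $t>0$,*
$$\int_{|\rho|>t}|\rho|\,w\lesssim(\tau/t)^\alpha,\qquad \int_{|\rho|\le t}\rho^2w\lesssim t(\tau/t)^\alpha.$$

*Proof.* The first bound is trivial unless $\tau\le t\le1$. Let $v=\pm e-tw/2$ and $A_Q=\{x\in Q:\Pi_jv>0\}$. Wherever $v$ and $\Pi_jv$ disagree in sign, $|v|\le|v-\Pi_jv|$. Hence (1) and (3) give
$$\int v_+\le\sum_{Q\in\mathcal D_j}\Big(5\sqrt{\tau w(A_Q)}-\frac t2w(A_Q)\Big)+O(h^s)\lesssim \frac{\tau}{th^d}+h^s.$$
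Choose $h\asymp(\tau/t)^{1/(s+d)}$, and note that $|\rho|\mathbf 1_{|\rho|>t}\le2(|\rho|-t/2)_+$. The second bound follows by summing over dyadic ranges of $|\rho|$, since $\alpha<1$. ∎

**Lemma 6.** $W_p^p(f,g)\lessapprox\tau^{\gamma_0}$.

*Proof.* All norms in this proof are taken with respect to $w$. Let $h_\circ=\tau^{1/(s+d)}$, and choose $J$ with $h_{J+1}<h_\circ\le h_J$. Take $u_0,\dots,u_J$ from Lemma 4 and set $u_{J+1}=u$. Let $\mathcal P_{-1}=\{\Omega\}$, and let $u_{-1}$ be any value of $u$. By (4), $u_{-1}$ satisfies the bounds of Lemma 4 with $h=1$.

For $j\le J$, let $\rho_j$ be the $w$-conditional expectation of $\rho$ on the common refinement of $\mathcal P_{j-1}$ and $\mathcal P_j$. Set $\rho_{J+1}=\rho$. Since $\int e=0$,
$$\int ue=\sum_{j=0}^{J+1}\int(u_j-u_{j-1})\rho_jw\lesssim D^{p-1}\sum_jh_j\|\rho_j\|_p+\sum_jh_j^{p+s/2}\|\rho_j\|_2.\tag{6}$$
There are $O(\log n)$ levels. By Lemma 2, it suffices to bound $h^p\|\rho_j\|_p^p$ and $h^{p+s/2}\|\rho_j\|_2$ at each level.

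The common refinement has $\lessapprox h^{-d}$ sets, all in $\mathcal A$. By (3),
$$\|\rho_j\|_2^2=\sum_A\frac{e(A)^2}{w(A)}\lessapprox\sigma^2.\tag{7}$$
For $j=J+1$, the same bound follows from Lemma 5 with $t=1$. Therefore
$$h^{p+s/2}\|\rho_j\|_2\lessapprox\tau^{1/2}h^{p+(s-d)/2}\lesssim\tau^{1/2}+h_\circ^{s+p}.$$

If $p\ge2$, then $|\rho_j|\le1$ gives $h^p\|\rho_j\|_p^p\lessapprox\tau h^{p-d}\lesssim\tau+h_\circ^{s+p}$.

If $p<2$ and $h\ge h_*$, then $h^p\|\rho_j\|_p^p\lessapprox h^p\sigma^p\lesssim\tau^{p/2}+h_*^{p(s+1)}$.

Finally, let $p<2$ and $h<h_*$. Put $t=\tau h^{-(s+d)}$ and $t_*=h_*^s\le t$. Split $\rho=\rho'+\rho''$ with $\rho'=\rho\mathbf 1_{|\rho|\le t}$. Lemma 5 gives
$$\|\rho''\|_1\lesssim h^s,\qquad \|\rho'\|_2^2\lesssim th^s=\sigma^2.$$
By (7), the conditional expectation $\rho''_j=\rho_j-\rho'_j$ then satisfies $\|\rho_j''\|_2^2\lessapprox th^s$. Hölder's inequality yields
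$$\|\rho''_j\|_p^p\le\|\rho_j''\|_1^{2-p}\|\rho_j''\|_2^{2(p-1)}\lessapprox h^st^{p-1}.$$
Next, sum the first bound of Lemma 5 over dyadic ranges between $t_*$ and $t$. Since $(\tau/t_*)^\alpha=t_*$, this gives $\|\rho'\|_p^p\lessapprox t_*^p+h^st^{p-1}$. Hence
$$h^p\|\rho_j\|_p^p\lessapprox h_*^{p(s+1)}+h^{p+s}t^{p-1}.$$
The last term is a power of $h$. It equals $h_*^{p(s+1)}$ at $h_*$ and $h_\circ^{s+p}$ at $h_\circ$. All these bounds are $O(\tau^{\gamma_0})$. ∎

### 5.3 The Estimation Error with a Floor

Now let $m>0$ and $r<p$. Expand $e=\sum_{j\ge0}e_j$ in $L^1$, with $e_0=\Pi_1e$ and $e_j=\Pi_{j+1}e-\Pi_je$ for $j\ge1$. Each $e_j$ has mean zero on every $Q\in\mathcal D_j$. For such a cube, define
$$a=\|e_j\|_{L^\infty(Q)},\qquad b=\Big(h^{-d}\int_Q|w-\Pi_jw|^r\Big)^{1/r},\qquad \lambda=h^{-d}w(Q).$$
Write $\langle\cdot\rangle$ for the average over $\mathcal D_j$. Then
$$\langle a^r\rangle+\langle b^r\rangle\lesssim h^{sr},\qquad a\lesssim\min\{\lambda,\sigma\sqrt\lambda\},\qquad \lambda\ge2m,\qquad\langle\lambda\rangle=2.\tag{8}$$
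To obtain $a\lesssim\sigma\sqrt\lambda$, write each bounded basis polynomial as an integral of indicators of its superlevel sets, and apply (3). The other upper bounds follow from (1).

Let $\Psi(a)=\min\{a,a^p\}$, so that $\Psi(a)\le a^r$. Put $\eta=(a/\lambda)^{1/(k+1)}\lesssim1$, and define the local and level costs
$$c_Q=\min\big\{\Psi(a),\ a\eta^{p-1}+\Psi(a)(b\eta/a)^r\big\},\qquad V_j=h^p\langle c_Q\rangle.$$
We set $c_Q=0$ when $a=0$.

**Lemma 7.** $W_p(f,g)\lesssim\sum_jV_j^{1/p}$.

*Proof.* Let $B$ be a cube of side $t$, let $E\subset B$, and suppose $0\le F\lesssim t\,w(B)/|B|$. By (4), $\delta^{p-1}\lesssim t^{-1}\inf_B\delta^p+t^{p-1}$ on $B$. Thus
$$F\int_E\delta^{p-1}\lesssim\int_B\delta^pw+Ft^{p-1}|E|.\tag{9}$$
Young's inequality and the floor also give $F\delta^{p-1}\lesssim\delta^pw+F^p$. Taking $B=Q$ and $F=ha$, the better of these two bounds gives
$$ha\int_E\delta^{p-1}\lesssim\int_Q\delta^pw+h^p\Psi(a)|E|\qquad(E\subset Q).\tag{10}$$

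Next, split $Q$ into congruent cubes $B$ of side $t\asymp\eta h$. The polynomial $P=\Pi_jw$ has mean $\lambda$ on $Q$ and degree at most $k$. Therefore
$$\frac1{|B|}\int_B|P|\gtrsim (t/h)^k\sup_Q|P|\gtrsim\eta^k\lambda=a/\eta.$$
So on every $B$, either $w$ or $|w-P|$ has average $\gtrsim a/\eta$. On cubes of the first kind, (9) applies with $F=ha$. By Jensen's and Markov's inequalities, the other cubes have total volume $\lesssim(b\eta/a)^rh^d$, and we apply (10) to their union. Comparing with (10) for $E=Q$, we obtain
$$ha\int_Q\delta^{p-1}\lesssim\int_Q\delta^pw+h^{p+d}c_Q.$$

This also holds with $\theta\delta$ in place of $\delta$, for any $0<\theta\le1$. Summing over $Q$ and using the $L^1$ Poincaré inequality on cubes,
$$\Big|\int ue_j\Big|\lesssim\sum_Qha\int_Q\delta^{p-1}\lesssim\theta D^p+\theta^{1-p}V_j.$$
Optimizing $\theta$ gives $D^{p-1}V_j^{1/p}+V_j$. Sum over $j$ and apply Lemma 2. ∎

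For $\nu<0$, put $\zeta=s(1-sr/d)$ and consider the conditions
$$\text{(i) } s<1;\qquad \text{(ii) } d\min\{r,p-r\}\ge(k+2)(p+sr);\qquad \text{(iii) } p\ge d^2/|\nu|.\tag{11}$$

**Lemma 8.** *If $M<\infty$ or $\nu\ge0$, then $W_p^p(f,g)\lessapprox\tau^{\gamma_1}$. Otherwise,*
$$W_p^p(f,g)\lessapprox\tau^{\gamma_2}+\tau^{(p+sr)/(d+\zeta)},$$
*and the second term can be dropped under any one of the conditions (11).*

*Proof.* **Fine levels.** Let $\underline h=\tau^{1/(d+2\nu_+)}$. If $\nu\le0$, then $\Psi(a)\le a^r$ gives $V_j\lesssim h^{p+sr}$. If $\nu>0$, then (8) gives $a\lesssim h^\nu$, so
$$V_j\lesssim h^{p+sr+\nu(p-r)}=h^{p+d+p\nu}.$$
In both cases, the levels $h<\underline h$ contribute a geometric series of total $O(\tau^{\gamma_{\rm sparse}/p})$ to Lemma 7.

Only $O(\log n)$ levels remain, so it suffices to bound each $V_j$ for $h\ge\underline h$. In this range $\sigma\le1$. Evaluating at $1$, $h_*$ and $\underline h$ shows that
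$$H(h):=h^p\min\{\sigma^p,h^{sr}\sigma^{p-r}\}\lesssim\tau^{\gamma_1}.$$

**Bounded heights.** By (1) and equivalence of norms on polynomials,
$$\|\Pi_{i+1}w-\Pi_iw\|_t\lesssim2^{-i(\nu+d/t)}\qquad(r\le t\le\infty).\tag{12}$$
If $M<\infty$ or $\nu\ge0$, it follows that $\lambda\lessapprox1$. Then $a\lessapprox\sigma$, and $V_j\le h^p\langle a^p\rangle\lessapprox H(h)$.

**Unbounded heights.** Let $\nu<0$ and $r_*=d/|\nu|>r$. From (12), $\lambda\lesssim h^\nu$ and $\langle\lambda^{r_*}\rangle\lessapprox1$. Divide the cubes into $O(\log n)$ groups with $\lambda\asymp\Lambda\in[1,h^\nu]$, and put $z=\sigma\sqrt\Lambda$. By (8), one group contributes to $V_j$ at most
$$h^p\min\big\{\Lambda^{-r_*}\Psi(z),\ h^{sr}\min(1,z)^{p-r}\big\},\tag{13}$$
up to logarithmic factors. This is nonincreasing in $\Lambda$ once $z\ge1$, so we may assume $z\le1$.

In logarithmic coordinates, the remaining pairs $(h,\Lambda)$ form a triangle. Its vertices are
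$$(1,1),\qquad(\underline h,1),\qquad(\bar h,\bar h^\nu),\qquad\text{where }\bar h=\tau^{1/(d-\nu)}.$$
On this triangle, (13) is the minimum of two monomials. The second is the smaller only at the vertex $(\underline h,1)$. The maximum is therefore attained at a vertex, or where the two monomials agree on the edge $\Lambda=1$ or the edge $z=1$. These crossings occur at $h=h_*$ and $h=\tau^{1/(d+\zeta)}$. The five values are
$$\tau^{p/2},\quad\tau^{\gamma_{\rm sparse}},\quad\tau^{\gamma_{\rm spike}},\quad\tau^{\gamma_{\rm dense}},\quad\tau^{(p+sr)/(d+\zeta)}.$$
This proves the general bound.

**Condition (i).** Here $k=0$, so $c_Q\le a^p\lambda^{1-p}+\Psi(a)(b/\lambda)^r$. By (8), the first term is $O(\sigma^p\lambda)$. It is also $O(a^r\sigma^{p-r})$, because $p+r\ge2$. It therefore contributes $O(H(h))$.

On one group, the second term contributes $O(h^{p+sr}\Lambda^{-r}\Psi(z))$. Again we may assume $z\le1$. The expression is then a monomial on the same triangle, with vertex values $\tau^{p/2}$, $\tau^{\gamma_{\rm sparse}}$ and $\tau^{\gamma_{\rm spike}}$.

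**Condition (ii).** Let $a_*=\sigma^{2/(k+2)}=(\underline h/h)^{d/(k+2)}$. If $a\le a_*$, then $c_Q\le a^ra_*^{p-r}$. If $a>a_*$, then $\eta^{k+1}\lesssim\sigma^2/a\le a_*^{k+1}$, so $c_Q\lesssim a^ra_*^{p-r}+b^ra_*^r$. Hence
$$V_j\lesssim h^{p+sr}a_*^{\min\{r,p-r\}}\le\underline h^{\,p+sr}=\tau^{\gamma_{\rm sparse}}.$$

**Condition (iii).** On the edge $z=1$, the first monomial of (13) equals $\tau^{r_*}h^{p-dr_*}$. This is nondecreasing in $h$. The value at the crossing is thus at most the value at $\bar h$, which is $\tau^{\gamma_{\rm spike}}$. ∎

### 5.4 The Lower Bound

The hard instances place pairs of bumps of height $\lambda$ on a fraction $v$ of the domain. They hide a transfer of mass within each pair. Taller bumps hide a larger transfer, but that mass must still cross the background between them.

**Lemma 9.** *Let $1/h$ be a positive integer and $h^d\le v\le1$. Put*
$$\lambda=h^sv^{-1/r},\qquad a=\min\Big\{1,\ \lambda,\ \sqrt{(1+\lambda)/(nh^d)}\Big\}.$$
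*If $M=\infty$ or $\lambda\le1$, then $R_n(m,M)^p\gtrsim vh^pa^p$.*

The proof is in Appendix C. We use the following choices, with $h$ rounded to the reciprocal of an integer.

| Range | $h$ | $v$ | $\lambda$ | Order of $a$ | Exponent |
|---|---|---|---|---|---|
| all | $1$ | $1$ | $1$ | $n^{-1/2}$ | $p/2$ |
| all | $n^{-1/(2s+d)}$ | $1$ | $h^s$ | $h^s$ | $\gamma_{\rm dense}$ |
| $\nu\le0$ | $n^{-1/d}$ | $h^{sr}$ | $1$ | $1$ | $\gamma_{\rm sparse}$ |
| $\nu>0$ | $n^{-1/(d+2\nu)}$ | $h^d$ | $h^\nu$ | $h^\nu$ | $\gamma_{\rm sparse}$ |
| $\nu<0$, $M=\infty$ | $n^{-1/(d-\nu)}$ | $h^d$ | $h^\nu$ | $1$ | $\gamma_{\rm spike}$ |

### 5.5 The Overall Bound

**Theorem 1.** *For every $d\ge1$, $s>0$, $r,q\in[1,\infty]$ and $p\in(1,\infty)$,*
$$n^{-\gamma_0/p}\lesssim R_n(0,\infty)\lessapprox n^{-\gamma_0/p}.$$

**Theorem 2.** *Let $m>0$ and $1\le r<p<\infty$.*

*(a) If $M<\infty$ or $sr\ge d$, then*
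$$n^{-\gamma_1/p}\lesssim R_n(m,M)\lessapprox n^{-\gamma_1/p}.$$

*(b) If $sr<d$, then*
$$n^{-\gamma_2/p}\lesssim R_n(m,\infty)\lessapprox n^{-\gamma_2/p}+n^{-(p+sr)/(p(d+\zeta))}.$$
*Under any one of the conditions (11), the last term can be dropped and the bounds match.*

*Proof of Theorems 1 and 2.* The upper bounds follow from Lemmas 1, 6 and 8, since $\tau\lessapprox1/n$. When (3) fails, the loss is at most $\sqrt d$, and this event has probability smaller than every power of $1/n$. The lower bounds follow from Lemma 9 and its table, together with (2) for Theorem 1. ∎

## 6. Evaluation

We compare the bounds through the exponent $\beta$ in the risk $n^{-\beta}$. A smaller $\beta$ means a harder problem. The Besov and Hölder upper bounds of [1] apply to none of these rows.

| Class | $(d,s,r,p)$ | Lower bound of [1] | Minimax exponent |
|---|---|---|---|
| no floor | $(12,3,2,2)$ | $1/6$ | $1/6$ |
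| no floor | $(12,1,1,2)$ | $3/26$ | $3/26$ |
| floor | $(12,1,1,2)$ | $1/7$ | $1/8$ |
| floor, $M<\infty$ | $(3,\frac12,1,8)$ | $3/8$ | $17/48$ |
| floor, $M=\infty$ | $(3,\frac12,1,8)$ | $3/8$ | $1/4$ |

In the first two rows, the new part is the upper bound. In the other three, both bounds are new. The last two rows show that removing the upper bound on the density changes the polynomial rate, even with a floor.

## 7. Related Work

### 7.1 Wasserstein Estimation

Dyadic transport underlies the analysis of the empirical measure [10, 11]. Smoothness was exploited for $W_1$ in [3, 4], for $W_p$ in [1], and on manifolds under two-sided density bounds in [12]. Recent work on transport maps [13] and conditional generation [14] uses smooth classes with a floor. Lemma 2 plays the role of the negative norm comparisons in [1, 15], without their assumptions on the densities.

### 7.2 Spatially Inhomogeneous Smoothness

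The dense and sparse regimes of wavelet density estimation go back to [16], and were extended to negative Besov losses in [4]. When $sr>d$ and there is a floor, the exponent in Theorem 2(a) is the one given by that theory and the comparison in [1]. We do not claim this case as new. The exponent $(p+sr)/d$ is a transport analogue of a regime found by Goldenshluger and Lepski [17] for bounded densities under $L^p$ loss.

### 7.3 Minimum Distance and Semialgebraic Methods

Our estimator belongs to the minimum distance family of Yatracos [18]. Testing on the sign sets of polynomial approximations, as in Lemma 5, adapts an idea used for total variation in [19]. Valette and Valette [20] prove uniform Poincaré inequalities on definable domains for functions that vanish on the boundary. Our potentials have no boundary condition, so we subdivide the domains.

## 8. Conclusion

Without a floor, smoothness measured in $L^1$ gives the same Wasserstein minimax exponent as smoothness measured in $L^\infty$. With a floor, the exponent depends on the integrability of the derivatives and on whether the density is bounded above.

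Two questions remain. We have not determined the logarithmic factors. Also, the bounds in Theorem 2(b) can differ polynomially when all three conditions (11) fail. For fixed $s$, $r$ and $p$, this affects only finitely many dimensions.

## Appendix A. Proof of Lemma 2

By Kantorovich duality [21], $W_p^p(f,g)$ is the supremum of $\int\psi g-\int\phi f$ over continuous $\phi,\psi$ with
$$S(x,y):=\phi(x)-\psi(y)+|x-y|^p>0.$$
Requiring strict positivity does not change the supremum, since a small constant can be added to $\phi$. Fix such a pair and define
$$\delta(z)=\frac12\min_{x,y\in\Omega}\big\{S(x,y)^{1/p}+|x-z|+|y-z|\big\}.$$
This function is positive and 1-Lipschitz. Let $\ell(x,y)$ be the infimum of the line integral of $\delta^{p-1}$ over rectifiable curves from $x$ to $y$ in $\Omega$. Put $c=1/(1+(3/2)^p)$. We claim that, for some $C=C(p)$,
$$\psi(y)-\phi(x)+c\,\delta(x)^p+c\,\delta(y)^p\le C\ell(x,y).\tag{14}$$

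**Nearby points.** Suppose $|x-y|\le\delta(x)/2$. The definition of $\delta(x)$ gives $S(x,y)\ge(3\delta(x)/2)^p$. Hence $\psi(y)-\phi(x)\le-\delta(x)^p$. Since $\delta(y)\le3\delta(x)/2$, the left side of (14) is nonpositive.

**Distant points.** Otherwise, take any rectifiable curve from $x$ to $y$. Set $z_0=x$, and let $z_{i+1}$ be the first later point at distance $\delta(z_i)/2$ from $z_i$. The process ends at some $z_I$ with $I\ge1$ and $|y-z_I|<\delta(z_I)/2$.

The arc from $z_i$ to $z_{i+1}$ contributes at least $2^{-p}\delta(z_i)^p$ to the line integral. Consecutive values $\delta(z_i)$ are comparable. So $\delta(y)^p+\sum_{i\le I}\delta(z_i)^p$ is at most a constant times that integral.

Let $(x_i,y_i)$ attain the minimum defining $\delta(z_i)$. Both points lie within $2\delta(z_i)$ of $z_i$, and $\phi(x_i)-\psi(y_i)\le(2\delta(z_i))^p$. We have
$$\begin{aligned}\psi(y)-\phi(x)={}&[\psi(y_0)-\phi(x)]+\sum_{i\le I}[\phi(x_i)-\psi(y_i)]\\&+\sum_{i<I}[\psi(y_{i+1})-\phi(x_i)]+[\psi(y)-\phi(x_I)].\end{aligned}$$
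Since $S>0$, each bracket of the form $\psi(y')-\phi(x')$ is at most $|x'-y'|^p$. The whole expression is therefore at most a constant times $\sum_i\delta(z_i)^p$. This proves (14).

**The potential.** Using McShane's extension formula, define
$$u(z)=C^{-1}\inf_x\{\phi(x)-c\,\delta(x)^p+C\ell(x,z)\}.$$
Then $|u(z)-u(z')|\le\ell(z,z')$, so $(u,\delta)$ is admissible. By (14), $\psi+c\delta^p\le Cu\le\phi-c\delta^p$. Hence
$$\int\psi g-\int\phi f\le C\int ue-cD^p\le CXD^{p-1}-cD^p+CY\lesssim X^p+Y.\qquad∎$$

## Appendix B. Proof of Lemma 3

Translate and rescale so that $h=1$ and $S$ lies in a fixed ball about the origin. We use induction on $d$. For $d=1$, the set is a union of $O(1)$ intervals and points.

For $d>1$, consider one set from Fact 1. By quantifier elimination, $U$ and the graphs of $\beta_\pm$ have complexity $O(1)$. Discard the part where $\beta_+-\beta_-\le\epsilon$, which has volume $O(\epsilon)$. Divide the rest of $U$ into $O(\log(1/\epsilon))$ sets
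$$U_i=\{2^i\epsilon<\beta_+-\beta_-\le2^{i+1}\epsilon\}.$$
Their complexity is $O(1)$, because the thresholds enter only as coefficients.

Apply the induction hypothesis to each $U_i$. Lift each resulting parametrization $\Theta$ to
$$\Phi(t',t)=\big(\Theta(t'),\ (1-t)\beta_-(\Theta(t'))+t\beta_+(\Theta(t'))\big).$$
The derivative of $\Phi$ is bounded. Its Jacobian is that of $\Theta$ multiplied by $\beta_+-\beta_-$, and so varies by a bounded factor. The images are disjoint and have bounded complexity. The uncovered volume is $O(\epsilon)+\sum_i2^{i+1}\epsilon\cdot O(\epsilon)=O(\epsilon)$, because the largest width is $O(1)$. This proves the first statement.

Return to scale $h$, and let $u_C$ be the mean of $u\circ\Phi$ on $(0,1)^d$. The potential estimate on convex domains [22, Lemma 7.16] gives
$$|u(\Phi(t))-u_C|\lesssim h\int_{(0,1)^d}\frac{\delta(\Phi(t'))^{p-1}}{|t-t'|^{d-1}}\,dt'.$$
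Let $T_C$ be this integral operator, transferred to $C$. The kernel is integrable, so Young's inequality bounds the operator in every Lebesgue norm on the cube. The bounded ratio of Jacobians gives the same bounds on $C$. ∎

## Appendix C. Proof of Lemma 9

**Construction.** Select $K=\lfloor vh^{-d}\rfloor$ grid cubes of side $h$. In cube $i$, let $x_i,x_i'$ be the center shifted by $\pm h/4$ along the first axis. Fix a smooth nonzero function $0\le\phi\le1$ supported in the ball of radius $1/20$. Put $\phi_i=\phi((\cdot-x_i)/h)$, and define $\phi_i'$ likewise at $x_i'$.

For $\omega\in\{0,1\}^K$ and a small constant $c>0$, let
$$f_\omega=1-\kappa+c\lambda\sum_i(\phi_i+\phi_i')+c^2a\sum_i\omega_i(\phi_i-\phi_i'),$$
where $\kappa$ normalizes the mass. Then $\kappa\lesssim ch^sv^{1-1/r}\le c$ and $1-\kappa\le f_\omega\le1+2c\lambda$.

The modulus of smoothness of $f_\omega$ at scale $t$ is $O(c\lambda v^{1/r}\min\{1,t/h\}^{k+1})$. The bumps therefore add $O(c\lambda v^{1/r}h^{-s})=O(c)$ to the Besov norm. Hence $f_\omega\in\mathcal F(m,M)$ for small $c$. Moreover,
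$$n\,\mathrm{KL}(f_\omega\|f_0)\le n\int\frac{(f_\omega-f_0)^2}{f_0}\lesssim\frac{nKh^dc^4a^2}{1+c\lambda}\le c^3K.\tag{15}$$

**Separation.** Suppose $\omega$ and $\omega'$ differ in $I$ coordinates, and write $W=W_p(f_\omega,f_{\omega'})$. Fix a Lipschitz function $0\le\chi\le1$ that equals one on the ball of radius $1/10$ and vanishes outside radius $1/5$. Set
$$u=h\sum_i(\omega_i-\omega_i')\chi((\cdot-x_i)/h).$$
This function is $O(1)$-Lipschitz, and $\int u(f_\omega-f_{\omega'})\gtrsim Iah^{d+1}$.

Let $U$ be the union of the annuli $h/20<|x-x_i|<h/5$ over the differing coordinates. Both densities are at most one on $U$. If $x,y\notin U$ and $u(x)\ne u(y)$, then $|x-y|\gtrsim h$. Therefore
$$|u(x)-u(y)|\lesssim|x-y|\big(\mathbf 1_U(x)+\mathbf 1_U(y)\big)+h^{1-p}|x-y|^p.$$
Integrating against an optimal coupling and applying Hölder's inequality gives
$$Iah^{d+1}\lesssim W(Ih^d)^{1/p'}+h^{1-p}W^p.$$
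Since $a\le1$, it follows that $W^p\gtrsim Ih^{p+d}a^p$.

**Testing.** If $K\ge8$, the Varshamov–Gilbert bound gives at least $2^{K/8}$ nonzero vectors that, together with $0$, are at mutual Hamming distance at least $K/8$. Their densities are separated by $W_p^p\gtrsim vh^pa^p$. By (15) and Fano's method [23, Theorem 2.5], every estimator has loss of this order with constant probability for one of them, once $c$ is small. If $K<8$, Le Cam's two-point bound gives the same conclusion. ∎
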